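# Optimal tradeoffs for detecting a connected community from node signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a connected community of $k$ nodes in a random graph of average degree $c$, given one noisy signal per node. For uniform signals with a sufficiently small overlap $\gamma$, Chiang, Lam, Liu and Poor (2013) proposed a Steiner-tree algorithm that returns $1.55k$ nodes and misses a small fraction of the community.

We make two contributions. First, for every $\gamma$ we determine how large the output must be as the missed fraction tends to zero. When $c\gamma<1$, a linear-time algorithm misses no member and returns $(1+\Theta(\gamma/(1-c\gamma)))k$ nodes, and no algorithm has a better worst-case size constant. When $c\gamma\ge1$, we give upper and lower bounds that match up to constant factors. Second, for arbitrary signal distributions we show that recovery with an output of size $O(k)$ has a sharp threshold at Kullback–Leibler divergence $\ln c$. Above the threshold, a polynomial-time algorithm attains the optimal exponent in the tradeoff between output size and missed fraction.

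## 1 Introduction

In some community detection tasks the target is a single small group, and each node carries weak evidence about its own membership. The evidence may be a classifier score in a social network, or an expression measurement in a protein interaction network. Non-members far outnumber members, so the evidence alone yields many false alarms. The knowledge that the group is connected helps to remove them.

Chiang et al. (2013) formalized this task. They call an algorithm an $(\alpha,\beta)$-detector if it returns at most $\alpha k$ nodes and misses at most $\beta k$ of the $k$ members. Misses are the costly errors in their applications. We therefore ask how small $\alpha$ can be as $\beta$ tends to zero, and whether the optimum can be reached efficiently.

### 1.1 Existing algorithms and bounds

**Steiner-tree algorithms.** The closest earlier result is Theorem 4.1 of Chiang et al. (2013). It concerns the graph $G_{n,c/n}$ and uniform signals whose supports overlap in an interval of length $\gamma$. It states that for every $\lambda>0$ and all sufficiently small $\gamma$ there is an efficient $(1.55,\lambda\gamma)$-detector. The number $1.55$ is a Steiner-tree approximation ratio. A better ratio, such as the $\ln4+\epsilon$ of Byrka et al. (2013), would change only this constant. For Gaussian signals, Chiang et al. analyze an NP-hard program at a sufficiently large mean. We know of no sharper analysis of this model.

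**Testing for a hidden path or cluster.** Arias-Castro et al. (2008) found the threshold $\sqrt{2\ln2}$ for testing for a path of elevated Gaussians that starts at the root of a binary tree. Berger and Peres (2013) showed that on a general tree the threshold compares relative entropy with the logarithm of the branching number. Our threshold has the same form, but we must locate a set whose position and shape are both arbitrary. Arias-Castro and Grimmett (2013) use percolation clusters as test statistics, and our first algorithm is in the same spirit.

**Likelihood-based recovery.** Chitra et al. (2021) study the bias of the maximum likelihood estimator for connected anomalies. Hou and Liu (2026) obtain Kullback–Leibler thresholds for graphs hidden in the edge weights of a complete graph. Their thresholds grow with $n$, whereas our signal strength is constant.

### 1.2 Our contribution

Let $\alpha^*(\beta)$ be the best size factor achievable by any algorithm.

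**Uniform signals.** Theorem 4.1 gives the following behavior as $\beta\to0$. All upper bounds are attained in linear time.

| Regime | Optimal size factor $\alpha^*(\beta)$ |
|---|---|
| $c\gamma<1$ | tends to $\alpha^*(0)=1+\Theta(\gamma/(1-c\gamma))$ |
| $c\gamma=1$ | $\Theta(\ln(1/\beta))$ |
| $c\gamma>1$ | $\Theta\big((\beta\ln(1/\beta))^{-\ln(c\gamma)/\ln(1/\gamma)}\big)$ |

In particular, $(1.55,\lambda\gamma)$ improves to $(1+O(\gamma),0)$.

**Arbitrary signals.** Theorem 5.1 gives the recovery threshold and the optimal tradeoff exponent for every pair of distributions. For $N(0,1)$ against $N(\mu,1)$, no nontrivial detector exists when $\mu^2<2\ln c$. When $\mu^2>2\ln c$,
$$\alpha^*(\beta)=\beta^{-\frac{2\ln c}{\mu^2-2\ln c}+o(1)},$$
and this is attained in polynomial time.

### 1.3 Organization

Section 2 sets up the model. Section 3 proves the lower bound for uniform signals, and Section 4 proves the main theorem. Section 5 treats general signals. The Appendix contains the random graph estimates.

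## 2 The model

The network $G=(V,E)$ is drawn from $G_{n,p}$ with $p=c/n$, where $c>1$ is a constant.

**The community.** The community $S$ is any set of $k$ nodes that induces a connected subgraph. It may depend on $G$ arbitrarily. We assume $k=o(n)$ and $\ln k/\ln\ln n\to\infty$, which includes every polynomially large $k=o(n)$.

**The signals.** Given $G$ and $S$, the signals $X=(X_v)$ are independent, with law $\mathcal D_1$ on $S$ and $\mathcal D_0$ elsewhere. In the *uniform model*, $\mathcal D_0$ is uniform on $[0,1]$ and $\mathcal D_1$ is uniform on $[1-\gamma,2-\gamma]$, for a constant $\gamma\in(0,1)$. Following Chiang et al., let $V_H=\{v:X_v>1\}$ and $V_M=\{v:1-\gamma\le X_v\le1\}$, and let $G'$ be the subgraph induced by $V_H\cup V_M$. Then $V_H\subseteq S\subseteq V_H\cup V_M$, and each node is in $V_M$ with probability $\gamma$.

**Detectors.** An output $\hat S$ is a success if $|\hat S|\le\alpha k$ and $|S\setminus\hat S|\le\beta k$. An algorithm is an $(\alpha,\beta)$-*detector* if its success probability given $G$, minimized over $S$, tends to $1$ in probability. Let $\alpha^*(\beta)$ be the infimum of the $\alpha$ for which an $(\alpha,\beta)$-detector exists. Here the detector may know all parameters and use unlimited time. We always let $n\to\infty$ before $\beta\to0$, and write "whp" for "with probability $1-o(1)$".

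**Highlight of techniques.** A union bound over all connected sets pays for their shapes as well as their positions. We instead certify each node by a path, which costs only a factor $c$ per step. The lower bounds reveal a connected core and attach independent random paths to it.

**Properties of the network.** Let $B_j(U)$ be the set of nodes within distance $j$ of $U$, and $\partial_jU$ the set at distance exactly $j$. Paths are always simple. An *approach* to $U$ is a path with at least one edge whose last node is its only node in $U$. Put
$$\zeta=1-\frac1c,\qquad \kappa=\Big(1+\frac{\sqrt{2+\ln c}}{\sqrt c-1}\Big)^2 .$$

**Lemma 2.1.** *There are a constant $K$ and sequences $c_n\to c$ and $J\to\infty$ such that (a)–(c) hold whp.*

*(a) Every connected $U$ with $k\le|U|\le2k$ has $|\partial_jU|\le\kappa c^j|U|$ for all $j\ge1$.*

*(b) For every $j\ge0$, at most $Kc_n^j\ln n$ paths with $j$ edges start at any one node.*

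*(c) Every connected $k$-set $S$ has a connected superset $S^+$ of size $(1+o(1))k$ with the following property. If $N_j$ counts the $j$-edge approaches to $S^+$, then $N_j=|\partial_jS^+|$ for $j\le J$, and $\sum_{j>J}x^jN_j=o(k)$ for each fixed $x\in(0,1/c)$. These estimates are uniform in $S$.*

*(d) For all fixed $r$ and $\delta>0$ there is $\epsilon>0$ such that the following holds whp. If $U$ is connected, $k\le|U|\le2k$, $D\subseteq U$ and $|D|\le\epsilon k$, then at most $\delta k$ nodes start an approach to $U$ that has at most $r$ edges and ends in $D$.*

A *forest hanging from* $C$ is a family of disjoint rooted trees in $G$, not necessarily induced, each of which meets $C$ exactly in its root. We write $d(u)$ for the depth of a node $u$. Let $\mathrm{GW}_r$ be the Galton–Watson tree with Poisson$(c)$ offspring, cut at depth $r$.

**Lemma 2.2.** *Fix $r$ and $b\in(0,1)$. Whp $G$ has a connected set $C$ of size $\lceil bk\rceil$ and a hanging forest of depth at most $r$ with $(\zeta c^j+o(1))|C|$ nodes at depth $j$, for $0\le j\le r$. The empirical distribution of the shapes of its trees converges in probability to the law of $\mathrm{GW}_r$.*

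Both lemmas are proved in the Appendix. We also need a concentration bound for the signals.

**Lemma 2.3.** *Fix $S$ and a graph satisfying Lemma 2.1(b). For $v\in V$ and $j\ge1$, let $\mathcal E_{v,j}$ be an event determined by the signals in $B_j(v)$. Suppose that $\sum_{v,j}\Pr[\mathcal E_{v,j}]\le(w+o(1))k$ for a constant $w$. Suppose also that for each fixed $R$ the terms with $j>R$ sum to at most $(\delta_R+o(1))k$, where $\delta_R\to0$. Then whp at most $(w+o(1))k$ nodes $v$ satisfy some $\mathcal E_{v,j}$.*

*Proof.* The indicators of $\bigcup_{j\le R}\mathcal E_{v,j}$ are independent for nodes more than $2R$ apart. Since $|B_{2R}(v)|=O(\ln n)$, their sum has variance $O(k\ln n)=o(k^2)$. By Markov's inequality, the events with $j>R$ add more than $\delta k$ nodes with probability at most $\delta_R/\delta+o(1)$. Let $R\to\infty$. □

## 3 Lower bound

The following bound holds even though the algorithm knows the network.

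**Theorem 3.1.** *In the uniform model, for every integer $r\ge1$ and every $0<\epsilon<\zeta$,*
$$\alpha^*(\beta)\ \ge\ 1-\gamma\epsilon+\zeta(1-\epsilon)\sum_{j=1}^r\Big((c\gamma)^j-\frac{\beta r c^j}{\epsilon}\Big).\tag{1}$$

We first reduce the problem to tests at single nodes, in the manner of Assouad's method. This reduction holds for arbitrary signal distributions.

A *forest prior* of depth $r$ consists of a connected set $C$, a hanging forest $F$ of depth at most $r$ with $|C\cup F|\ge k$, and a random connected set $S_0$. We require that $C\subseteq S_0\subseteq C\cup F$, that $\mathrm E|S_0|=k-k^{2/3}$, and that $S_0$ meets the different trees independently. Generate the signals with $S_0$ in place of $S$. For $u\in F\setminus C$ and $\tau>0$, put
$$\mathrm{cost}(u)=\mathrm E\min\big\{\Pr[u\in S_0\mid X],\ \tau\Pr[u\notin S_0\mid X]\big\}.$$
This is the Bayes risk of classifying $u$ when a miss costs $1$ and a false positive costs $\tau$. Side information can only lower it.

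**Lemma 3.2.** *Fix $r,\tau$ and $z$. Suppose that, with probability not tending to zero, $G$ has a forest prior of depth $r$ with $\sum_u\mathrm{cost}(u)\ge zk$. Then every $(\alpha,\beta)$-detector satisfies $\beta+\tau(\alpha-1+\beta)\ge z$.*

*Proof.* Along a subsequence we can fix such graphs that also satisfy Lemma 2.1(b), and on which the detector succeeds whp for every $S$. There are at most $k$ trees, each with $O(\ln n)$ nodes. Define the loss of an output $\hat S$ against $S_0$ as $|S_0\setminus\hat S|+\tau|\hat S\setminus S_0|$.

Take any algorithm, and condition on $X$ and on its coins. Its losses on the non-root nodes of different trees are then independent. Their total conditional mean is at least
$$\sum_u\min\big\{\Pr[u\in S_0\mid X],\ \tau\Pr[u\notin S_0\mid X]\big\}.$$
Grouped by trees, this is itself a sum of independent variables, with mean at least $zk$. Apply Hoeffding's inequality to both sums. For fixed $\delta>0$, the loss is at least $(z-\delta)k$ except with probability $\exp(-\Omega(k/\ln^2n))$.

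For each fixed set $D$ of at most $2k^{2/3}$ nodes, let $\mathcal A_D$ resample the signals on $D$ from $\mathcal D_1$ and then run the detector. There are $\exp(O(k^{2/3}\ln n))$ such sets. So whp every $\mathcal A_D$ has loss at least $(z-\delta)k$.

By Chebyshev's inequality, whp $k-2k^{2/3}\le|S_0|\le k$. Extend $S_0$ by a fixed rule to a connected $k$-set $S$, and take $D=S\setminus S_0$. Given $S_0$, the detector inside $\mathcal A_D$ sees exactly the signal law of $S$, so it succeeds whp. Its loss against $S$ is then at most $(\beta+\tau(\alpha-1+\beta))k$. The losses against $S$ and $S_0$ differ by $o(k)$, and $\delta$ is arbitrary. □

**Lemma 3.3.** *In the uniform model, fix $r$, $b$, $\epsilon\in(0,1)$ and $w>\gamma\epsilon$. Suppose that, with probability not tending to zero, $G$ has a connected set $C$ of size $\lceil(1-\epsilon)k\rceil$ and a hanging forest $F$ of depth at most $r$ such that*
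$$|F\setminus C|\le bk,\qquad \sum_{u\in F\setminus C}\gamma^{d(u)}\ge wk.$$
*Then $\alpha^*(\beta)\ge1+w-\gamma\epsilon-\beta rb/\epsilon$.*

*Proof.* Mark each node of $F\setminus C$ independently with probability $a$. Let $S_0$ consist of $C$, the marked nodes and their ancestors. Since $|F\setminus C|\ge wk/\gamma>\epsilon k$, we can choose $a$ so that $\mathrm E|S_0|=k-k^{2/3}$. A mark adds at most $r$ nodes, so $a\ge\epsilon/(rb)-o(1)$. Fix $0<a_0<\epsilon/(rb)$ and put $\tau=a_0/(1-a_0)$. Then $\tau(1-a)\le a$ for large $n$.

To bound $\mathrm{cost}(u)$, reveal the marks of all other nodes. If no proper descendant of $u$ is marked, then marking $u$ adds a known path of $i\le d(u)$ nodes. The two signal densities agree on the event that this path lies in $V_M$, which has probability $\gamma^i$. The conditional risk is thus $\gamma^i\min\{a,\tau(1-a)\}\ge\tau(1-a)\gamma^{d(u)}$. It follows that $\mathrm{cost}(u)\ge\tau\gamma^{d(u)}\Pr[u\notin S_0]$, and
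$$\sum_u\mathrm{cost}(u)\ge\tau\big(wk-\gamma\,\mathrm E|S_0\setminus C|\big)\ge\tau(w-\gamma\epsilon)k.$$
Lemma 3.2 gives $\alpha\ge1+w-\gamma\epsilon-\beta/a_0$. Let $a_0\uparrow\epsilon/(rb)$. □

*Proof of Theorem 3.1.* Apply Lemma 3.3 to the forest of Lemma 2.2. We may take $w$ and $b$ arbitrarily close to $\zeta(1-\epsilon)\sum_{j=1}^r(c\gamma)^j$ and $\zeta(1-\epsilon)\sum_{j=1}^rc^j$, respectively. The condition $w>\gamma\epsilon$ holds because $\epsilon<\zeta$. □

## 4 Algorithms for uniform signals

### 4.1 The Erdős–Rényi model

Put $W(U)=\sum_{j\ge1}\gamma^j|\partial_jU|$. Let $w^*$ be the infimum of the $w$ such that whp every connected $k$-set $S$ has $W(S)\le wk$. Our main theorem is the following.

**Theorem 4.1.** *Consider the uniform model with any $c>1$ and $\gamma\in(0,1)$.*

1. *If $c\gamma<1$, then $\alpha^*(0)=\lim_{\beta\downarrow0}\alpha^*(\beta)=1+w^*$, and*
$$\zeta\,\frac{c\gamma}{1-c\gamma}\le w^*\le\kappa\,\frac{c\gamma}{1-c\gamma}.$$
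*A single linear-time algorithm is an $(\alpha,0)$-detector for every $\alpha>1+w^*$.*
2. *If $c\gamma=1$, then $\alpha^*(\beta)=\Theta(\ln(1/\beta))$ as $\beta\to0$.*
3. *If $c\gamma>1$, then $\alpha^*(\beta)=\Theta\big((\beta\ln(1/\beta))^{-\theta}\big)$ as $\beta\to0$, where $\theta=\ln(c\gamma)/\ln(1/\gamma)$.*

*In parts 2 and 3 the implied constants depend only on $c$ and $\gamma$, and the upper bounds are attained in linear time.*

Two remarks precede the proof.

**The size of the overhead.** Both $\zeta$ and $\kappa$ tend to $1$ as $c\to\infty$, so the explicit bounds on $w^*$ agree asymptotically for large degrees. An overhead of order $\gamma$ is needed even when $\lambda\gamma k$ misses are allowed, if $\lambda$ is small. Indeed, for $0<\lambda<\zeta$, taking $r=1$ and $\epsilon=\sqrt{\lambda\zeta}$ in (1) gives
$$\alpha^*(\lambda\gamma)\ge1+(c-1-2c\sqrt\lambda)\gamma.\tag{2}$$

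**The earlier analysis.** Chiang et al. argue that whp every connected subset of $G'$ with between $k$ and $1.55k$ nodes misses at most $\lambda\gamma k$ members. At size $k$ this would give a $(1,\lambda\gamma)$-detector, which (2) excludes for small $\lambda$. The difficulty lies in their union bound, whose factor $\gamma^{\lambda\gamma k}\tau_0^k$ is not small as $\gamma\to0$. The detector that their theorem asserts does exist, by part 1. We do not use their proof.

**The algorithm.** For $r\in\{1,2,\dots,\infty\}$, the algorithm Grow$(r)$ has two steps.

- *Step 1. Truncate:* form $G'$.
- *Step 2. Grow:* return all nodes reachable from $V_H$ by a path in $G'$ with at most $r$ edges.

This is one breadth-first search, and it does not need to know $k$.

**Lemma 4.2.** *Fix $r\ge4$. Whp Grow$(r)$ returns at most $\big(1+\kappa\sum_{j=1}^r(c\gamma)^j+o(1)\big)k$ nodes, and the number of members it misses is at most*
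$$\Big(\frac{\gamma^{r+1}}{\lfloor r/4\rfloor(1-\gamma)}+o(1)\Big)k.$$

*Proof.* Let $\mathcal E_{v,j}$ be the event that $v$ starts a $j$-edge approach to $S^+$ whose $j$ outside nodes all lie in $V_M$. Since $V_H\subseteq S^+$, each returned node outside $S^+$ satisfies $\mathcal E_{v,j}$ for some $j\le r$. Moreover,
$$\sum_v\Pr[\mathcal E_{v,j}]\le\gamma^jN_j.\tag{3}$$
The size bound follows from Lemma 2.1(a),(c) and Lemma 2.3.

For the misses, fix a rooted spanning tree $T$ of $S$ and put $q=\lfloor r/4\rfloor$. Only $O(\ln n)$ nodes have depth less than $r$, and we ignore them. Every other node has a unique ancestor at a distance in $[q,2q)$ whose depth is a multiple of $q$. Group the nodes into classes by this ancestor. Each class has diameter less than $4q\le r$ in $T$.

For each class, take the first $q$ nodes on the path from its ancestor down to one of its members. These sets are disjoint, since each of their nodes determines the ancestor by rounding its depth down to a multiple of $q$. So there are at most $k/q$ classes.

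List a class in order of non-increasing depth. The radius-$r$ ball in $T$ around its $i$-th member contains that member, $r$ proper ancestors, and the $i-1$ earlier members. These $r+i$ nodes are distinct. The member is missed only if the whole ball lies in $V_M$, which has probability at most $\gamma^{r+i}$. These probabilities sum to at most $\gamma^{r+1}/(1-\gamma)$ in each class. Now apply Lemma 2.3. □

*Proof of Theorem 4.1.* **Part 1.** Lemma 2.1(a) gives the upper bound on $w^*$. Fix $\delta>0$. By the same lemma, we can choose $r$ so that the terms with $j>r$ contribute at most $\delta k$ to $W(U)$, for every connected $U$ with $k\le|U|\le2k$. Take $\epsilon\le\delta$ from Lemma 2.1(d).

Let $C\subseteq U$ with $|U\setminus C|\le\epsilon k$. If a shortest path from a node to $U$ ends in $C$, then the node is equally far from $U$ and from $C$. By Lemma 2.1(d), this applies to all but $\delta k$ nodes of $B_r(U)\setminus U$. Hence whp, for all such $U$ and $C$,
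$$\sum_{j=1}^r\gamma^j|\partial_jC|\ge W(U)-2\delta k.\tag{4}$$

*Upper bound.* Whp $V_H$ is nonempty. Then Grow$(\infty)$ returns all of $S$, because $S$ is connected in $G'$. Taking $U=S^+$ and $C=S$ in (4) shows that $W(S^+)\le W(S)+o(k)$. By Lemma 2.1(c),
$$\sum_{j\ge1}\gamma^jN_j\le W(S^+)+o(k)\le(w^*+o(1))k.$$
The terms with $j>R$ sum to at most $(\kappa(c\gamma)^{R+1}/(1-c\gamma)+o(1))k$. By (3) and Lemma 2.3, the output has at most $(1+w^*+o(1))k$ nodes whp. Thus $\alpha^*(0)\le1+w^*$.

*Lower bound.* In (1), let $\beta\to0$, then $\epsilon\to0$ and $r\to\infty$. Together with the upper bound, this gives $w^*\ge\zeta c\gamma/(1-c\gamma)>0$.

Now take $\delta<w^*/4$. With probability not tending to zero, some connected $k$-set $U$ has $W(U)\ge(w^*-\delta)k$. Repeatedly delete leaves from a spanning tree of $U$ until a connected set $C$ of size $\lceil(1-\epsilon)k\rceil$ remains. The breadth-first forest of depth $r$ from $C$ lies in $B_r(U)$, so it has $O(k)$ nodes. By (4), Lemma 3.3 applies with $w=w^*-3\delta$. Hence $\lim_{\beta\downarrow0}\alpha^*(\beta)\ge1+w^*-4\delta$. Since $\alpha^*$ is non-increasing and $\delta$ is arbitrary, part 1 follows.

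**Part 2.** For the upper bound, use Lemma 4.2 with a suitable $r=O(\ln(1/\beta))$. For the lower bound, use (1) with $\epsilon=\zeta/2$ and $r=\lfloor\frac12\log_c(1/\beta)\rfloor$. The terms containing $\beta$ then sum to $o(1)$ as $\beta\to0$, and the others sum to $\Omega(r)$.

**Part 3.** There are constants $K_1,K_2>0$ with the following properties. If $\beta\ge K_1\gamma^r/r$ and $r\ge4$, Lemma 4.2 gives $\alpha^*(\beta)=O((c\gamma)^r)$. If $\beta\le K_2\gamma^r/r$, then (1) with $\epsilon=\zeta/2$ gives $\alpha^*(\beta)=\Omega((c\gamma)^r)$. Take the smallest admissible $r$ in the first case and the largest in the second. Both choices have $\gamma^r/r=\Theta(\beta)$, so $\gamma^r=\Theta(\beta\ln(1/\beta))$. Finally, $(c\gamma)^r=(\gamma^r)^{-\theta}$. □

### 4.2 Other generative models

Chiang et al. treat further networks by bounding the number of connected sets; their Proposition 4.6 does so for the small world model. Any such bound already gives a detector with no misses.

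**Proposition 4.3.** *Fix $\delta,b,\tau_0>0$ with $\tau_0^{1+\delta}\gamma^\delta<1$. Let $G$ be any $n$-node graph with at most $n^b\tau_0^m$ connected sets of size $m=\lceil(1+\delta)k\rceil$. Then Grow$(\infty)$ is a $(1+\delta,0)$-detector on $G$.*

*Proof.* Whp the output is connected and contains $S$. If it has more than $(1+\delta)k$ nodes, it contains a connected $m$-set that includes $S$ and whose other nodes all lie in $V_M$. This has probability at most $n^b\tau_0^m\gamma^{\delta k}=o(1)$. □

## 5 The general signal case: a sharp threshold

We now let $\mathcal D_0$ and $\mathcal D_1$ be any fixed distributions, with densities $f_0,f_1$ relative to a common measure. We exclude the trivial case in which they are mutually singular. Write $\mathrm{KL}=\int f_1\ln(f_1/f_0)\in[0,\infty]$, and for $0<s<1$ put
$$\rho(s)=c^{1-s}\int f_1^sf_0^{1-s}.$$
Then $\rho(s)<1$ exactly when the Rényi divergence of order $s$ exceeds $\ln c$. That divergence is non-decreasing in $s$ and tends to $\mathrm{KL}$ as $s\uparrow1$ (van Erven and Harremoës, 2014). So if $\mathrm{KL}>\ln c$, the set $\{s:\rho(s)<1\}$ is an interval $(s^*,1)$ with $0\le s^*<1$.

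**Theorem 5.1.**

1. *If $\mathrm{KL}<\ln c$, there is no $(\alpha,\beta)$-detector with $\alpha<\infty$ and $\beta<1$.*
2. *If $\mathrm{KL}>\ln c$, then $\alpha^*(\beta)$ is finite for all $\beta>0$, and $\alpha^*(\beta)=\beta^{-s^*/(1-s^*)+o(1)}$ as $\beta\to0$. The upper bound is attained in polynomial time.*

For Gaussians, $\mathrm{KL}=\mu^2/2$ and $s^*=2\ln c/\mu^2$, which gives the formula in Section 1.2. For uniform signals with $c\gamma>1$, the ratio $s^*/(1-s^*)$ equals $\theta$. We do not settle the boundary case $\mathrm{KL}=\ln c$, nor the exact value of $\alpha^*(\beta)$ at a fixed $\beta>0$ above the threshold.

### 5.1 The algorithm

The algorithm is given the likelihood ratios $L_v=f_1(X_v)/f_0(X_v)$, and we count arithmetic operations.

**Proposition 5.2.** *Fix $A\ge1$ and $s\in(0,1)$ with $\rho=\rho(s)<1$. There is a polynomial-time algorithm such that whp, uniformly in $S$,*
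$$|\hat S\setminus S|\le\Big(\frac{\kappa\rho}{1-\rho}A^s+o(1)\Big)k,\qquad |S\setminus\hat S|\le\Big(\frac{\rho}{1-\rho}A^{s-1}+o(1)\Big)k.$$

Choosing $A=\Theta(\beta^{-1/(1-s)})$ and letting $s\downarrow s^*$ gives the upper bound in Theorem 5.1. The degree of the polynomial depends on $c$ and $\rho$.

For Gaussians and large $\mu$, the choice $s=1/2$, $A=1$ misclassifies $O(e^{-\mu^2/8})k$ nodes. On $G_{n,p}$ this reaches in polynomial time the accuracy for which Proposition 5.1 of Chiang et al. solves an NP-hard program.

The *score* of a path $P$ is $\Lambda(P)=\prod_{v\in P}(L_v/c)$, with $0\cdot\infty=0$. Its logarithm is the analogue of Fano's (1963) metric for sequential decoding, where power laws of a similar kind arise (Jacobs and Berlekamp, 1967). Let $P$ have $j$ nodes. Markov's inequality for $\Lambda^s$ and for $\Lambda^{s-1}$ gives
$$\Pr[\Lambda(P)\ge1/A]\le A^s(\rho/c)^j\quad\text{if }P\cap S=\emptyset,\tag{5}$$
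$$\Pr[\Lambda(P)<1/A]\le A^{s-1}\rho^j\quad\text{if }P\subseteq S.\tag{6}$$

The community may contain no path long enough to stand out among $n$ starting points. We therefore combine many shorter paths. Choose integers $\ell,h,t$ with
$$\ln\ln n\ll\ell\ll h\ll\ln k,\qquad t=\Big\lceil\frac{4\ln n}{\ell\ln(1/\rho)}\Big\rceil.$$
An *$i$-chain* is a family of $i$ disjoint paths with connected union, each having $\ell$ nodes and score at least $1$.

- *Step 1. Screen:* keep the nodes that lie in some $t$-chain.
- *Step 2. Confirm:* return a kept node if it starts a path with $h$ nodes, all of whose initial segments have score at least $1/A$.

*Proof of Proposition 5.2.* Fix a graph satisfying Lemma 2.1(a)–(c), and a community $S$.

*Running time.* The paths of a chain can be ordered, starting from any one of them, so that each is adjacent to the union of the earlier ones. That union has at most $t\ell=O(\ln n)$ nodes, and so has $O(\ln^2n)$ neighbors. By Lemma 2.1(b), $O(\ell c_n^\ell\ln^2n)$ paths with $\ell$ nodes pass through a given node. So for $i\le t$ there are at most $Q^i$ candidates for an $i$-chain through a given node, where $Q=c^{\ell+o(\ell)}$. Step 1 inspects at most $nQ^t=n^{O(1)}$ candidates, and Step 2 inspects $n^{1+o(1)}$ paths. On exceptional graphs we halt when this budget is exceeded.

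*Misses.* Fix $v\in S$. For any set $U$ of $O(\ln n)$ nodes, $|B_h(U)|=k^{o(1)}<k$. Since $S$ is connected, shortest paths within $S$ give an $h$-node path in $S$ that starts at $v$. They also give, one after another, $t$ disjoint $\ell$-node paths in $S$ whose union is connected and contains $v$. Choose all these paths without looking at the signals.

By (6) with $A=1$, the node $v$ fails Step 1 with probability at most $t\rho^\ell=o(1)$. So whp only $o(k)$ members fail there. If $v$ fails Step 2, then for some $j$ the first $j$ nodes of its $h$-node path have score below $1/A$. For each $j$ this has probability at most $A^{s-1}\rho^j$. Lemma 2.3 gives the bound on the misses.

*False positives far from $S$.* Call a chain *null* if it avoids $S$. By (5) with $A=1$, the expected number of null $i$-chains through a given node is at most
$$Q^i(\rho/c)^{i\ell}\le\rho^{i\ell/2}\qquad(i\le t).\tag{7}$$
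For $i=t$ this is at most $n^{-2}$, so whp there is no null $t$-chain.

Fix an integer $m$ with $c\rho^{m/2}<1$. Suppose a kept node $v$ lies outside $B_{m\ell}(S)$. Order its chain starting from the path that contains $v$, and let path number $i+1$ be the first to meet $S$. The first $i+1$ paths form a connected set of $(i+1)\ell$ nodes, so $i\ge m$. The first $i$ paths form a null chain that contains both $v$ and a node of $B_\ell(S)$. By (7), the expected number of such $v$ is at most
$$|B_\ell(S)|\sum_{i=m}^ti\ell\rho^{i\ell/2}=O\big(kt^2\ell\,(c\rho^{m/2})^\ell\big)=o(k).$$

*False positives near $S$.* There are $O(kc^{m\ell})$ nodes in $B_{m\ell}(S)$. By (5), each has a confirming path that avoids $S$ with probability at most
$$(Kc_n^h\ln n)\,A^s(\rho/c)^h=\rho^{h-o(h)}.$$
Since $\ell\ll h$, these nodes contribute $o(k)$ in expectation.

Every remaining false positive $v\notin S^+$ has a confirming path that meets $S^+$. So for some $j$, it starts a $j$-edge approach to $S^+$ whose $j$ outside nodes have score at least $1/A$. Summed over $v$, the probabilities of this event total at most $A^s(\rho/c)^jN_j$. By Lemma 2.1(a),(c) and Lemma 2.3, whp there are at most $(\kappa A^s\rho/(1-\rho)+o(1))k$ such nodes. Finally, $|S^+\setminus S|=o(k)$. □

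### 5.2 The matching lower bounds

Both bounds use priors of the following kind. Take $C$ and the forest from Lemma 2.2. Select $q=\lceil p_1k\rceil$ trees that reach depth $r$, where $p_1>0$ will not depend on $r$. Make each selected tree *active* independently with probability $a$. The set $S_0$ consists of $C$ and, in each active tree, an independent random path from the root to depth $r$. Define $a$ by
$$|C|+aqr=k-k^{2/3}.$$
For large $r$ we have $a\le1/2$, and this is a forest prior.

For a non-root node $u$ of a selected tree, $\mathrm{cost}(u)$ is the integral of the smaller of two signal densities: that of the event $u\in S_0$, and $\tau$ times that of the event $u\notin S_0$. We bound the second from below by keeping only the case that the tree is inactive. That case has probability $1-a\ge a$.

*Proof of Theorem 5.1, part 1.* Fix $c_0$ with $e^{\mathrm{KL}}<c_0<c$. Lyons (1990) proved that a Galton–Watson tree of mean $c$ has branching number $c$ almost surely on survival. In particular, it then carries a random ray whose probability $\pi(u)$ of visiting $u$ satisfies $\sup_uc_0^{d(u)}\pi(u)<\infty$.

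Hence there are $K_0,p_0>0$, independent of $r$, such that with probability at least $p_0$ the tree $\mathrm{GW}_r$ carries a random path to depth $r$ with $\pi(u)\le K_0c_0^{-d(u)}$ for all $u$. Fix $\epsilon\in(0,1)$ and $\tau>0$. Take $|C|=\lceil\epsilon k\rceil$, and select trees of this kind with $p_1=\zeta p_0\epsilon/2$.

For $u$ in a selected tree, put
$$\Gamma_u=\sum_w\pi(w)\prod_{x\in P_w}L_x .$$
Here $w$ ranges over the depth-$r$ nodes in the subtree of $u$, and $P_w$ is the path to $w$ without the root. Since $\mathrm{KL}<\infty$, the law $\mathcal D_1$ is absolutely continuous with respect to $\mathcal D_0$. Thus $\Gamma_u$ is the signal density of the event that an active tree's path visits $u$, relative to the inactive law. Write $u_1,\dots,u_r$ for the path. Then
$$\sum_{d(u)=j}\mathrm{cost}(u)\ \ge\ a\sum_{d(u)=j}\mathrm E_{\rm inactive}\min\{\Gamma_u,\tau\}\ =\ a\,\mathrm E_{\rm active}\min\{1,\tau/\Gamma_{u_j}\}.$$

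We condition on the path and its signals, as in the spine method of Lyons, Pemantle and Peres (1995). The nodes $w$ whose last ancestor on the path is $u_i$ have total weight at most $\pi(u_i)$; we count $w=u_r$ under $i=r$. Likelihood ratios off the path have mean $1$. So the conditional mean of $\Gamma_{u_j}$ is at most
$$\Xi_j=K_0\sum_{i\ge j}c_0^{-i}L_1\cdots L_i,$$
where $L_i=L_{u_i}$, extended to an infinite i.i.d. sequence.

Since $\mathrm E\ln L_i=\mathrm{KL}<\ln c_0$, the strong law gives $\Xi_j\to0$ almost surely. Also $\min\{1,\tau/x\}\ge\tau/(\tau+x)$, and the right side is convex and decreasing in $x$. By Jensen's inequality, level $j$ costs at least $a\,\mathrm E[\tau/(\tau+\Xi_j)]$. This is at least $(1-\epsilon)a$ for all $j\ge j_0$, where $j_0$ does not depend on $r$.

For large $r$, the total cost is therefore at least
$$(1-\epsilon)aq(r-j_0)\ge((1-\epsilon)^3-o(1))k.$$
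For $\beta\le1$, Lemma 3.2 gives $\beta+\tau\alpha\ge(1-\epsilon)^3$. Letting $\epsilon,\tau\to0$ excludes $\beta<1$. □

*Proof of the lower bound in Theorem 5.1, part 2.* If $s^*=0$, the trivial bound $\alpha^*(\beta)\ge1-\beta$ suffices. Otherwise put $s=s^*$. Continuity gives $\rho(s)=1$, so $g=c^{1-s}f_1^sf_0^{1-s}$ is a probability density. The function $\ln\rho$ is smooth and convex on $(0,1)$, and it is negative to the right of $s$. Therefore
$$\nu:=-\mathrm E_g\ln(L/c)=-(\ln\rho)'(s)>0.$$

The $r$-th generation of $\mathrm{GW}_r$ has mean $c^r$ and second moment $O(c^{2r})$. By the Paley–Zygmund inequality, it has at least $m=\lceil c^r/2\rceil$ nodes with probability at least some $p_0>0$ independent of $r$. Take $|C|=\lceil k/2\rceil$, and select trees of this kind with $p_1=\zeta p_0/4$. In each, let the path end at a uniform choice among $m$ fixed nodes at depth $r$.

Each such endpoint has cost at least $a\int\min\{f_1^{\otimes r}/m,\ \tau f_0^{\otimes r}\}$. On the support of $g$ we have $f_1=g\cdot(L/c)^{1-s}$ and $cf_0=g\cdot(L/c)^{-s}$. Hence
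$$\sum_u\mathrm{cost}(u)\ \ge\ \frac{aq}2\int\min\{f_1^{\otimes r},\ \tau c^rf_0^{\otimes r}\}\ =\ \frac{aq}{2}\,\mathrm E_{g^{\otimes r}}\min\{\Lambda^{1-s},\ \tau\Lambda^{-s}\}.$$
Here $aq\ge k/(3r)$ for large $n$. Under $g^{\otimes r}$, the quantity $r^{-1}\ln\Lambda$ tends to $-\nu$ in probability as $r\to\infty$. Take $\tau=e^{-\nu r}$. Lemma 3.2 then gives
$$\beta+e^{-\nu r}\alpha\ \ge\ e^{-\nu(1-s)r-o(r)}.$$

Fix $\delta>0$, and take the largest $r$ with $\beta\le e^{-(1+\delta)\nu(1-s)r}$. As $\beta\to0$, we obtain
$$\alpha\ge e^{\nu sr-o(r)}=\beta^{-s/((1+\delta)(1-s))+o(1)}.$$
Let $\delta\to0$. □

## References

E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36(4):1726–1757, 2008.

E. Arias-Castro and G. R. Grimmett. Cluster detection in networks using percolation. *Bernoulli*, 19(2), 2013.

N. Berger and Y. Peres. Detecting the trail of a random walker in a random scenery. *Electronic Journal of Probability*, 18(87):1–18, 2013.

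J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM*, 60(1), 2013.

M. Chiang, H. Lam, Z. Liu, and V. Poor. Why Steiner-tree type algorithms work for community detection. In *AISTATS*, PMLR 31:187–195, 2013.

U. Chitra, K. Ding, J. C. H. Lee, and B. J. Raphael. Quantifying and reducing bias in maximum likelihood estimation of structured anomalies. In *ICML*, 2021.

R. M. Fano. A heuristic discussion of probabilistic decoding. *IEEE Transactions on Information Theory*, 9(2), 1963.

Z. Hou and J. Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335, 2026.

I. M. Jacobs and E. R. Berlekamp. A lower bound to the distribution of computation for sequential decoding. *IEEE Transactions on Information Theory*, 13(2), 1967.

R. Lyons. Random walks and percolation on trees. *Annals of Probability*, 18(3), 1990.

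R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23(3), 1995.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60(7), 2014.

## Appendix A: Proof of Lemma 2.1

We use two standard estimates. First, by Cayley's formula, the expected number of $m$-node trees in $G$ is $\binom nm m^{m-2}p^{m-1}\le n(ec)^m$. So for $t\ge1$, the expected number of connected subgraphs with $m$ nodes and $m-1+t$ edges is at most
$$n(ec)^m\Big(\frac{em^2p}{2t}\Big)^t.\tag{8}$$

Second, fix a set $U$, condition on the edges inside it, and put $x_j=|\partial_jU|$ and $x_0=|U|$. Given the earlier layers, $x_j$ is binomial with mean at most $cx_{j-1}$. By Bernstein's inequality, a binomial variable with mean at most $\mu$ exceeds $(\sqrt\mu+\sqrt y)^2$ with probability at most $e^{-y}$. So with probability at least $1-e^{-y}$, we have $\sqrt{x_j}\le\sqrt{cx_{j-1}}+\sqrt{y+j}$ for every $j\ge1$. Iterating gives
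$$\sqrt{x_j}\le c^{j/2}\Big(\sqrt{|U|}+\frac{\sqrt y}{\sqrt c-1}+\sum_{i\ge1}\sqrt i\,c^{-i/2}\Big)\quad\text{for all }j.\tag{9}$$

**(a)** For $|U|=m\in[k,2k]$, take $y=(3/2+\ln c)m$. For large $k$, (9) implies the claim. A union bound over spanning trees bounds the failure probability by $\sum_{m\ge k}ne^{-m/2}=o(1)$.

**(b)** Let $Y_v=2\max_jc^{-j}|B_j(v)|$. By (9) there is a constant $K'$ with $\Pr[Y_v>K'(1+y)]\le e^{-y}$ for all $y\ge0$. Thus $\mathrm E\,e^{Y_v/(2K')}=O(1)$, and whp $\sum_ve^{Y_v/(2K')}\le n^2/k$. Put $K=4K'$. Using Jensen's inequality for the second bound, we get
$$\max_vY_v\le K\ln n,\qquad \sum_{v\in U}Y_v\le K|U|\ln(n/k)\quad\text{whenever }|U|\ge k.\tag{10}$$

Let $\ell_0=\lfloor\ln n/(4\ln(ec))\rfloor$. Three distinct paths with the same endpoints, each with at most $\ell_0$ edges, would form a connected graph with $m\le3\ell_0$ nodes and at least $m+1$ edges. By (8) with $t=2$, whp there is no such subgraph. So for $j\le\ell_0$, at most $2|B_j(v)|\le Y_vc^j$ paths with $j$ edges start at $v$.

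Cutting longer paths into pieces of at most $\ell_0$ edges gives the bound $Y_vc_n^j$ for all $j$, where $c_n=c(K\ln n)^{1/\ell_0}\to c$.

**(c)** Let $J=\lfloor\sqrt{\ln(n/k)}\rfloor$, and start with $U=S$. While some node starts two distinct approaches to $U$ with at most $J$ edges each, add both to $U$. A step adds at most $2J$ nodes. It adds more edges than nodes, because the two approaches contain a cycle once $U$ is contracted to a point.

Let $t=\lceil k/J^{3/2}\rceil$, so that $2Jt=o(k)$. If the process lasts $t$ steps, then $G$ has a connected subgraph with $m\in[k,2k]$ nodes and $m-1+t$ edges. By (8), this has probability at most
$$2kn(ec)^{2k}\big(2ecJ^{3/2}k/n\big)^t\le\exp\big(O(k)-(1-o(1))k\sqrt J\big)=o(1).$$
So whp, for every $S$, the process stops at a set $S^+$ of size at most $k+2Jt$.

Each node now starts at most one approach with at most $J$ edges. A shortest path to $S^+$ is an approach, so $N_j=|\partial_jS^+|$ for $j\le J$. For all $j$, the proof of (b) gives $N_j\le c_n^j\sum_{v\in S^+}Y_v$, which is $O(kJ^2c_n^j)$ by (10). Hence, for fixed $x<1/c$,
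$$\sum_{j>J}x^jN_j=O\big(kJ^2(c_nx)^J\big)=o(k).$$

**(d)** We first treat one layer. For every $\eta>0$ there is $\eta'\in(0,\eta]$ such that the following holds whp. If $U$ is connected, $k\le|U|\le3k$, $D\subseteq U$ and $|D|\le\eta'k$, then $D$ has at most $\eta k$ neighbors outside $U$. Indeed, a union bound over spanning trees and subsets, together with the Chernoff bound, gives failure probability at most
$$3kn(2ec)^{3k}(ec\eta'/\eta)^{\eta k}.$$
This is $o(1)$ when $\eta'$ is small enough.

We may assume $\delta\le1$. Put $\eta_r=\delta/r$ and $\eta_{j-1}=\eta_j'$, and take $\epsilon=\eta_0$. Start from $U_0=U$ and $D_0=D$. Let $D_j$ be the set of neighbors of $D_{j-1}$ outside $U_{j-1}$, and let $U_j=U_{j-1}\cup D_j$. By induction, $U_j$ is connected, $|U_j|\le3k$, and $|D_j|\le\eta_jk$. Every node counted in (d) lies in $D_1\cup\dots\cup D_r$, which has at most $\delta k$ nodes. □

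## Appendix B: Proof of Lemma 2.2

Let $m=\lceil bk\rceil$. Run a breadth-first search that processes one node per step and exposes only its edges to unseen nodes. Restart at an unseen node whenever the queue is empty.

Whp only $O(m)=o(n)$ nodes are seen in the first $2m$ steps. So for any fixed $\delta>0$, the numbers of nodes found per step can be coupled between i.i.d. $\mathrm{Bin}(\lfloor(1-\delta)n\rfloor,p)$ variables and i.i.d. $\mathrm{Bin}(n,p)$ variables. By the Chernoff bound, whp the first $T$ steps find $(c+o(1))T$ nodes, simultaneously for all $\sqrt m\le T\le2m$.

Since $c>1$, there is no restart after step $\sqrt m$. The current component therefore reaches $m$ seen nodes at step $(1+o(1))m/c$. Stop there, and let $C$ be its first $m$ nodes. Then $C$ is connected, and $(\zeta+o(1))m$ of its nodes are unprocessed.

From each unprocessed node of $C$ in turn, grow a breadth-first tree of depth $r$ among the unseen nodes. All edges queried here are still unexposed. The expected total size is $O(m)$, so whp fewer than $\sqrt{mn}$ nodes are ever seen.

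While this bound holds, the conditional law of the next tree converges to that of $\mathrm{GW}_r$, uniformly over the past. The tree is also dominated by a depth-$r$ Galton–Watson tree with $\mathrm{Bin}(n,p)$ offspring, whose size has a bounded second moment. So its $j$-th level has conditional mean $c^j+o(1)$ and bounded conditional variance. Chebyshev's inequality for sums of martingale differences now gives both the level sizes and the frequency of each shape. □
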